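# Closed-Loop Universality of Second-Order Volterra Actors for Fast-Sampled Noise-Free Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Volterra series are attractive actors for approximate dynamic programming (ADP) because they are linear in their parameters. Their universality is proved by letting the order grow, whereas practice usually stops at order two. We show that order two is already universal in closed loop, provided that the plant is smooth, noise-free and sampled fast enough, one input direction never loses its effect, and the memory starts at zero. On a given finite horizon and bounded region, a time-invariant quadratic function of past states then reproduces any continuous causal policy, apart from an arbitrarily short start-up and an arbitrarily small ball of initial states. The same kernels serve all plants that obey given bounds. For fixed bounds and a suitable sampling period, polynomially many kernels suffice for a one-hidden-layer perceptron. For smooth infinite-horizon regulators with a stabilizable linearization, second-order actors are stabilizing and arbitrarily close to optimal on every compact set where near-optimal controls can be chosen continuously. We also prove that order one does not suffice, and that the result fails under Brownian noise or at a fixed sampling period.**

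## I. Introduction

APPROXIMATE dynamic programming represents a control policy by a parametric actor [1]. Multilayer perceptrons are economical but nonlinear in their parameters. Fixed bases are linear in their parameters but suffer from the curse of dimensionality [2]. Seeking a way out of this conflict, Guo, Si, Liu and Mei [3] proposed a Volterra actor, that is, a polynomial in the present and past states (see also [4]).

The analysis in [3] assumes that stabilizing Volterra actors exist and that their error is small. Its simulation uses a second-order series, on the ground that this order is usually adequate in engineering. Two questions remain. Which order does optimal control require? And what can memory contribute, when the state is measured and the optimal policy needs no memory?

Existing approximation theorems let the order grow. This is so in the classical results of Fréchet [5] and of Boyd and Chua [6], in the convergence theory of polynomial feedback [7], and in recent work on truncated Volterra feedback [8] and signature models [9]. High order is costly, since a feedback of order $d$ in $n$ states has on the order of $n^d$ coefficients [10]. In open loop the growth is unavoidable, because a limit of quadratic maps is quadratic.

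This paper shows that feedback changes the answer. The actor superimposes small tones on the control, reads them back from the state increments, and multiplies them in pairs. Each passage through the plant permits one more round of multiplications. The results below concern smooth, noise-free, fast-sampled plants with an effective input direction and zero initial memory.

1. On a finite horizon and bounded region, second-order actors implement every continuous causal policy without a plant model, in the sense of Definition 2 (Theorems 1 and 2). For one-hidden-layer perceptrons and fixed plant bounds, the size is polynomial (Corollary 1).
2. For the infinite-horizon regulator of Section V, if admissible Volterra actors of any orders approach the optimal cost on a compact set, then second-order actors do. Such sets exhaust the finite-cost region up to measure zero (Theorem 3).
3. For control-affine plants with a smooth value function, first-order actors approach the optimum only if the optimal policy is linear (Theorem 4). Otherwise the least sufficient order is exactly two.

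Several ingredients have precedents. Auxiliary variables reduce polynomial equations to quadratic ones [11]. Feedback makes a fixed system universal when the feedback function may be arbitrary [12]. A controller can signal through its plant [13], and injected tones reveal the input gain [14]. The closest idea we know is Miller's [15], whose linear periodic controller probes an unknown linear plant to evaluate a polynomial in its gain. The actor here has no auxiliary state, no record of its own actions and no time-varying coefficient. To our knowledge, no earlier universality theorem for such actors bounds the order.

Section II formulates the problem, and Section III constructs the actor. Sections IV and V analyze approximation and optimality. Section VI treats noise and a fixed sampling period, and Section VII concludes.

## II. Problem Formulation

We study a plant with sampling period $h\le1$,

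$$x_{k+1}=x_k+hy_k,\qquad y_k=f_k(x_k,u_k),\qquad k=0,1,2,\dots,\tag{1}$$

where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The memory starts at zero: $x_k=y_k=0$ for $k<0$. The Euclidean and operator norms are written $|\cdot|$, and $x(\iota)$ is a coordinate of a vector $x$.

**Definition 1.** (Volterra Actor) A Volterra actor of order $d$ and memory $M$ is a law $u_k=\mathcal V(x_k,\dots,x_{k-M})$, where $\mathcal V$ is a real polynomial map of degree at most $d$ with $\mathcal V(0)=0$. Its coefficients, called kernels, do not depend on $k$.

Fix $r,\Lambda,T\ge1$, a margin $\delta\in(0,1]$, a matrix $K\in\mathbb R^{m\times n}$ and a unit vector $b\in\mathbb R^m$. Put $M=\lceil (T+1)/h\rceil$.

**Assumption 1.** Each $f_k$ is differentiable in $u$. Both $F_k=f_k$ and $F_k=(\partial_uf_k)b$ satisfy $|F_k|\le\Lambda$ and

$$|F_k(x,u)-F_{k'}(x',u')|\le\Lambda\,(h|k-k'|+|x-x'|+|u-u'|).$$

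A sampled $C^2$ system satisfies this assumption after a cutoff outside the region of interest. Errors are measured against the recent size of the motion,

$$\rho_k=\max_{k-4M\le t\le k}\big(|x_t|+|y_{t-1}|\big).$$

**Definition 2.** (Implementation) Let a policy assign a value $\mu_k$ to each history $x_0,\dots,x_k$, and let $\varepsilon\in(0,1]$. An actor *$\varepsilon$-implements* the policy if, in closed loop with any plant satisfying Assumption 1 and as long as $|x_0|,\dots,|x_k|\le r$,

$$|u_k-Kx_k-\lambda_k(\mu_k-Kx_k)|\le\varepsilon\rho_k\tag{2}$$

for some $\lambda_k\in[0,1]$ such that

- (i) $\lambda_k=0$ if $kh\ge T+\delta$;
- (ii) $\lambda_k=1$ if $\delta\le kh\le T$, $|x_0|\ge\delta$, and $|\partial_uf_t(x_t,u_t)b|\ge\delta$ for $0\le t<k$.

Thus the actor applies the policy during $[\delta,T]$ and then hands over to the linear law $Kx$. Note that $\rho_k\le r+\Lambda$. The relative form of (2) will give exponential convergence in Section V.

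## III. Second-Order Volterra Series Based Actor

### A. The target policy as an arithmetic formula

A *feature* is a complex affine function $\xi_k$ of $(x_k,\dots,x_{k-M})$, with coefficients independent of $k$, that has the following property. If $|x_t|\le r$ and $|y_{t-1}|\le\Lambda$ for all $t\le k$, then $|\xi_k|\le1$ and, for $k\ge1$, $|\xi_k-\xi_{k-1}|\le\Lambda h$. The constant $1$ is a feature.

We first treat policies $\mu_k=Kx_k+\Pi_k$ of arbitrary order $D\ge2$, where

$$\Pi_k=\operatorname{Re}\sum_{j=1}^Hc_j\prod_{i=1}^D\xi^{ji}_k,\qquad c_j\in\mathbb C^m,\quad\sum_j|c_j|\le W,\tag{3}$$

the $\xi^{ji}$ are features, and $W\ge1$. A quantity is called *moderate* if it is at most $C(nmHDW/\varepsilon)^C$, with $C$ depending only on $r,\Lambda,T,\delta,|K|$.

Let $\sigma:\mathbb R\to[0,1]$ be the trapezoid that equals $1$ on $[\delta/2,T]$ and vanishes outside $(\delta/4,T+\delta/2)$. In this subsection $\sigma$ means $\sigma(kh)$. Let $\kappa=\Lambda^2r^2$, and let $G\in[0,\Lambda^2]$ be a parameter. It will be the unknown squared input gain.

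A *formula* is a rooted tree whose nodes carry *ideal envelopes* $a^*$. A leaf has one of the two forms

$$a^*=\kappa^{-1}\sigma\,x_0(\iota)\,\xi_k,\qquad a^*=\kappa^{-1}\sigma|x_0|^2.\tag{4}$$

Every other node $l$ is a *gate*. Its children are grouped into disjoint pairs $(i,j)$, and

$$a_l^*=G\sum_{(i,j)}c_{ij}\,a_i^*a_j^*.\tag{5}$$

The *weight* of the gate is $\gamma_l=\sum|c_{ij}|$. The *value* of a node is $v=Ga^*$, so that $v_l=\sum c_{ij}v_iv_j$. A linear combination of gates is again a gate, obtained by merging their lists of pairs. Long products are formed by balanced binary trees, and a subformula is copied each time it is used.

The second leaf in (4) has value $E_1=G\sigma|x_0|^2/\kappa$. Put $E_2=(G\sigma/\kappa)E_1$, so that $0\le E_2\le E_1\le1$. For each feature,

$$E_2\xi_k=\sum_{\iota=1}^n\frac{G\sigma x_0(\iota)}{\kappa}\cdot\frac{G\sigma x_0(\iota)\xi_k}{\kappa}$$

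is the value of a gate of weight $n$.

It remains to remove the unknown factor $E_2$. Let $s_0=\delta^6/(16\kappa^2)$, and let $\nu$ be the least positive integer with

$$(D+1)W(1-s_0)^\nu\le\varepsilon\delta/2.\tag{6}$$

Write $\psi(s)=1-(1-s)^\nu=\sum_{i=1}^\nu\psi_is^i$. The following are values of gates:

$$\psi(E_2)\xi_k=\sum_i\psi_iE_2^{i-1}(E_2\xi_k),\qquad F_0=\sum_i\psi_iE_2E_1^{i-1}=\frac{G\sigma}{\kappa}\psi(E_1),$$

$$F_\iota=\frac1W\sum_jc_j(\iota)\prod_{i=1}^D\big(\psi(E_2)\xi_k^{ji}\big),\qquad\iota=1,\dots,m.$$

We use $2m$ formulas, whose roots $\iota\pm$ have the values $(F_\iota\pm F_0)/2$. Let $S$ be their total number of nodes. Let $\Gamma$ be the largest product of the numbers $1+3\gamma_l$ along a path from a root to a leaf.

**Lemma 1.** The numbers $S$ and $\Gamma$ are moderate. Every node satisfies $|v|\le1$ and $|a^*|\le\Gamma\sigma\min(1,|x_0|)$. Moreover,

$$\kappa WG\big(|a^*_{\iota+}|^2-|a^*_{\iota-}|^2\big)=\chi\,\Pi_k(\iota),\qquad\chi=\sigma\psi(E_1)\psi(E_2)^D\in[0,1].\tag{7}$$

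*Proof.* By (6), $2^\nu$ is moderate. We have $S\le CnmHD\nu^2$ with an absolute constant $C$. A path contains at most three gates of weight greater than $1$, each of weight at most $n2^\nu$, and at most $\log_2(D\nu)+5$ gates altogether. Hence $\Gamma$ is moderate.

Each value is a leaf value, a root value, or a product of factors $E_1$, $E_2\xi_k$ and $\psi(E_2)\xi_k$. All have modulus at most $1$. The bound on $a^*$ follows from (4) and $a_l^*=\sum c_{ij}v_ia_j^*$. For $G>0$, the left side of (7) equals $\kappa WF_0\operatorname{Re}F_\iota/G=\chi\Pi_k(\iota)$. For $G=0$ both sides vanish. □

### B. Assignment of carriers

**Lemma 2.** There are a prime $P\le2S^2$ and $P$th roots of unity $\omega_j$, one for each node, with these properties. For every pair $(i,j)$ of a gate $l$, $\omega_i\omega_j=\omega_l$. Distinct nodes have distinct carriers $\omega_j$. Finally, $\omega_i\omega_j\ne1$ for all $i,j$, including $i=j$.

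*Proof.* Take a prime $S^2<P\le2S^2$. Give the roots independent uniform carriers and proceed downward. For each pair $(i,j)$ of a gate $l$, draw $\omega_i$ uniformly and put $\omega_j=\omega_l/\omega_i$.

Each carrier is uniform given those assigned before its pair. Within a pair, $\omega_i\omega_j=\omega_l$ and $\omega_i/\omega_j=\omega_i^2/\omega_l$ are uniform, and so is each $\omega_j^2$, because $P$ is odd. Hence each of the $S^2$ forbidden relations has probability $1/P$. With positive probability none occurs. □

For $\omega^P=1$, $\omega\ne1$, and an integer interval $I$, summation by parts gives

$$\Big|\sum_{t\in I}\omega^t\phi_t\Big|\le P\big(\max_I|\phi|+\operatorname{Var}_I\phi\big),\tag{8}$$

where $\operatorname{Var}$ is total variation. The maximum can be omitted if $P$ divides $|I|$.

### C. Implementation of the actor

Let $1/\alpha$ be a multiple of $P$. Put $L=\alpha^{-4}$, $N=\alpha^{-6}$ and $\Delta_k=x_k-x_{k-1}$. Node $j$ is read by two linear filters,

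$$Z_{j,k}=\frac{2}{\alpha hL}\sum_{\tau=2L}^{3L-1}\omega_j^{\tau+1}\Delta_{k-\tau},\qquad Z'_{j,k}=\frac{2}{\alpha hL}\sum_{\tau=3L}^{4L-1}\omega_j^{\tau+1}\Delta_{k-\tau}.$$

Leaves of the two forms in (4) emit, respectively, the tones

$$A_{j,k}=\frac{\xi_k}{\kappa}\sum_{\tau=0}^{M-1}\sigma(\tau h)\omega_j^\tau\Delta_{k-\tau}(\iota),\qquad A_{j,k}=\frac1\kappa\sum_{\tau=0}^{M-1}\sigma(\tau h)\omega_j^\tau|\Delta_{k-\tau}|^2.\tag{9}$$

A gate emits $A_{l,k}=\sum c_{ij}Z_{i,k}^\top Z'_{j,k}$. The roots are demodulated and averaged:

$$q_k(\iota)=\kappa W\operatorname{Re}\big(Z_{\iota+,k}^\top\overline{Z'_{\iota+,k}}-Z_{\iota-,k}^\top\overline{Z'_{\iota-,k}}\big),\qquad p_k=\frac1N\sum_{i=1}^Nq_{k-i}.$$

The actor is

$$u_k=Kx_k+p_k+\alpha b\operatorname{Re}\sum_jA_{j,k}.\tag{10}$$

Every term has degree one or two in the stored states, and no coefficient depends on $k$. When $N+4L\le M$, (10) is therefore a second-order Volterra actor of memory $M$.

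**Remark 1.** Since $\Delta_0=x_0$, the initial jump travels through the memory and plays out the waveforms stored in (9). This is where the zero initial memory is used. The windows of $Z$ and $Z'$ are disjoint so that no gate multiplies this jump by itself.

**Remark 2.** For fixed features and $W$, the kernels of (10) are affine in the coefficients $c_j$. A least-squares fit of the policy (3) thus remains a convex problem on an affine family of second-order kernels.

## IV. Approximation Analysis

We first show that the closed loop evaluates the formulas correctly.

**Theorem 1.** There are $\alpha$ and $h_0$, with $1/h_0$ moderate, such that for every $h\le h_0$ and every $\Pi$ of the form (3), the actor (10) $\varepsilon$-implements the policy $Kx_k+\Pi_k$.

*Proof.* In this proof $O(\cdot)$ hides moderate factors that do not depend on $\alpha$, $h$, $k$ or the plant. We take $1/\alpha$ larger than finitely many moderate quantities and set $h_0=\alpha^8$. In particular, $(N+4L(S+1))h\le\delta/4$. For $t\ge0$ define

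$$\bar u_t=Kx_t+p_t,\qquad\bar y_t=f_t(x_t,\bar u_t),\qquad\beta_t=\partial_uf_t(x_t,\bar u_t)b.$$

The actual envelopes are $a_{j,t}=\omega_j^{-t}A_{j,t}$. Let $a^*_{j,t}$ and $\chi_t$ be the quantities of Section III-A at time $t$, with $G=G_t=|\beta_t|^2$. They are zero for $t<0$. Put $X_t=|x_0|$ for $t\le3M$ and $X_t=0$ otherwise.

We prove by induction that

$$|a_{j,t}|\le\Gamma+1\ \text{ for all }j,\qquad|q_t|\le W+1.\tag{11}$$

Assume (11) for $t<k$, and assume $|x_t|\le r$ for $t\le k$. Set

$$\zeta=\alpha^2+\alpha\max_j\max_{k-2M\le t<k}|a_{j,t}|=O(\alpha).$$

On $[0,k]$, the increments of $\bar u_t$, $\bar y_t$ and $\beta_t$ are $O(h+1/N)=O(\alpha^6)$. For $\max(0,k-2M)\le t<k$, Taylor's formula gives

$$y_t=\bar y_t+\alpha\beta_t\operatorname{Re}\sum_j\omega_j^ta_{j,t}+O(\alpha\zeta).\tag{12}$$

*Step 1: Leaves.* Let $k-M\le t\le k$. For a leaf of the first form,

$$a_{j,t}-a^*_{j,t}=\frac{h\xi_t}{\kappa}\sum_{s=\max(0,t-M)}^{t-1}\sigma((t-1-s)h)\,\omega_j^{-s-1}y_s(\iota).$$

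By (8), $\bar y_s$ contributes $O(h(1+M\alpha^6))=O(\alpha^6)$. By (12), $y_s-\bar y_s$ contributes $O(hM\zeta)=O(\zeta)$. For a leaf of the second form, the error is at most $Mh^2\Lambda^2=O(h)$. Thus every leaf satisfies

$$a_{j,t}=a^*_{j,t}+O(\zeta).\tag{13}$$

*Step 2: The initial jump.* For $t\le k$, let $I_t=[t-3L,t-2L)$ and $I'_t=[t-4L,t-3L)$. Put

$$z_{j,t}=\frac{2}{\alpha L}\sum_{s\in I_t}\omega_j^{-s}y_s,$$

and define $z'_{j,t}$ likewise with $I'_t$. Then $Z_{j,t}=\omega_j^tz_{j,t}$ unless $2L\le t<3L$, and in that case all $Z'$ and $z'$ vanish. Similarly, $Z'_{j,t}=\omega_j^tz'_{j,t}$ unless $3L\le t<4L$, and in that case the difference has norm $2|x_0|/(\alpha hL)$.

In the latter case $I_t\subset[0,2L)$. On this interval all tones and $p_s$ vanish, so $u_s=Kx_s$ and $y_s$ has increments $O(h)$. Since $P$ divides $L$, (8) gives $z_{i,t}=O(h/\alpha)$ for every node $i$.

Consequently, replacing $Z,Z'$ by $\omega^tz,\omega^tz'$ changes each product in the actor by $O(X_t/(\alpha^2L))=O(\alpha^2X_t)$. In particular, every gate satisfies

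$$a_{l,t}=\sum c_{ij}z_{i,t}^\top z'_{j,t}+O(\alpha^2X_t).\tag{14}$$

*Step 3: Separation of the tones.* By (8), $\bar y$ contributes $O(1/(\alpha L))=O(\alpha^3)$ to $z$ and $z'$. Since $y_s-\bar y_s=O(\alpha)$, both are $O(1)$. Their increments in $t$ are at most $4\Lambda/(\alpha L)=O(\alpha^3)$. By (13) and (14), every envelope is therefore within $O(\zeta)$, on $[k-M,k]$, of a sequence of size $O(1)$ with increments $O(\alpha^3)$.

Now substitute (12) into $z_{j,t}$. Apart from $\beta_sa_{j,s}$, each tone term carries a factor $(\omega_i/\omega_j)^s$ with $i\ne j$, or a factor $(\omega_i\omega_j)^{-s}$. By Lemma 2 and (8), each such term has average $O(\zeta)$. Also, $\beta_s-\beta_k=O(\alpha^2)$ when $0\le k-s\le4L(S+1)$. Hence, for $k-4LS\le t\le k$,

$$z_{j,t}=\beta_k\,\frac1L\sum_{s\in I_t}a_{j,s}+O(\zeta),\tag{15}$$

and likewise for $z'$.

*Step 4: Propagation through the formulas.* Let $d_j\le S$ be the depth of node $j$, with roots at depth $1$. Put

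$$e_j=\max_{k-4Ld_j\le t\le k}|a_{j,t}-a^*_{j,k}|.$$

The ideal envelope of a leaf does not involve $G$ and has increments $O(h)$. So (13) gives $e_j\le C_1\zeta$ for leaves, with $C_1$ moderate.

For a gate $l$, (14) and (15) give $a_{l,t}=G_k\sum c_{ij}\hat a_i\hat a_j+O(\zeta)$, where $\hat a_i,\hat a_j$ are window averages. For $t$ in the range defining $e_l$, these averages lie within $e_i,e_j$ of $a^*_{i,k},a^*_{j,k}$. Since $|G_ka^*|\le1$,

$$G_k|\hat a_i\hat a_j-a^*_{i,k}a^*_{j,k}|\le e_i+e_j+\Lambda^2e_ie_j.$$

Enlarge $C_1$ once, so that it serves all gates. Then $e_l\le3\gamma_l\max_ie_i+C_1\zeta$ whenever $\Lambda^2\max_ie_i\le1$, the maximum being over the children of $l$. Choose $\alpha$ so that $\Lambda^2C_1\Gamma\zeta\le1$. Induction from the leaves gives $e_j\le C_1\Gamma\zeta$ for all nodes. Together with (15) and (7), this yields

$$a_{j,k}=a^*_{j,k}+O(\zeta),\qquad z_{j,k},\,z'_{j,k}=\beta_ka^*_{j,k}+O(\zeta),\qquad q_k=\chi_k\Pi_k+O(\zeta).\tag{16}$$

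This proves (11) at time $k$. Hence (16) holds at every time under consideration.

*Step 5: Relative error.* We have $a^*_{j,t}=O(|x_0|)$, and $a^*_{j,t}=0$ for $t\ge M$. So (16), applied at earlier times, improves the bound on $\zeta$ to $O(\alpha^2+\alpha X_k)$.

Let $Y_k=\max_{k-M\le t<k}|y_t|$. Let $\vartheta$ be the largest distance of any $z_{j,k}$ or $z'_{j,k}$ from $\beta_ka^*_{j,k}$. By (16) and by the definition of $z$, respectively,

$$\vartheta=O(\alpha^2+\alpha X_k),\qquad\vartheta=O(X_k+Y_k/\alpha).$$

If $X_k\ge\alpha$, square the first bound. Otherwise multiply the two bounds. In both cases $\vartheta^2=O(\alpha(X_k+Y_k))$.

Each product of two readings differs from its ideal value by $O(X_k\vartheta+\vartheta^2+\alpha^2X_k)$. Therefore

$$q_k=\chi_k\Pi_k+O(\alpha(X_k+Y_k)),\qquad a_{j,k}=O(X_k+Y_k).$$

For leaves, the second estimate is immediate from (9).

For $0\le i\le\min(N,k)$ we have $X_{k-i}+Y_{k-i}\le2\rho_k$, $\chi_{k-i}\le\nu X_{k-i}$, and $\Pi_{k-i}-\Pi_k=O(Nh)=O(\alpha^2)$. Substitution into (10) gives

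$$u_k=Kx_k+\lambda_k\Pi_k+O(\alpha\rho_k),\qquad\lambda_k=\frac1N\sum_{i=1}^N\chi_{k-i}.$$

Choose $\alpha$ so that the error is at most $\varepsilon\rho_k/2$. Property (i) follows from the support of $\sigma$.

Under the conditions of (ii), every $t\in[k-N,k)$ has $\sigma(th)=1$ and $|\beta_t|\ge\delta-O(\alpha)\ge\delta/2$. Hence $E_1\ge E_2\ge s_0$ at these times, and $1-\lambda_k\le(D+1)(1-s_0)^\nu$. By (6), replacing $\lambda_k$ by $1$ adds at most $\varepsilon\delta/2\le\varepsilon\rho_k/2$ to the error. □

We now pass to general policies. Let $\mathcal P$ be the compact set of $\Lambda$-Lipschitz paths $\mathbf x:[0,T+1]\to\{|x|\le r\}$, with the uniform norm. A *continuous causal policy* is a continuous map $\mu:[0,T+1]\times\mathcal P\to\mathbb R^m$ such that $\mu(t,\mathbf x)$ depends only on $t$ and $\mathbf x|_{[0,t]}$. Its sampled value $\mu_k$ is $\mu(kh,\mathbf x)$, where $\mathbf x$ interpolates $x_0,\dots,x_k$ linearly. Values with $kh>T+1$ play no role in (2).

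**Theorem 2.** For every continuous causal policy and every $\varepsilon\in(0,1]$, there is $h_0>0$ such that, for each $h\le h_0$, a second-order Volterra actor of memory $M$ $\varepsilon$-implements the policy.

*Proof.* Consider the moments $m_i(t,\mathbf x)=\int_0^ts^i\mathbf x(t-s)\,ds$, $i\ge0$. They determine, almost everywhere, the function that equals $\mathbf x(t-s)$ for $s\le t$ and zero for $s>t$. If $t|\mathbf x(0)|>0$, this function has its only jump at $s=t$. In that case any pair with the same moments has the same $t$ and the same path on $[0,t]$.

By compactness, some finite sum $\Sigma=\sum_{i\le I}|m_i|^2$ is positive on $\{t|\mathbf x(0)|\ge\delta^2/2\}$. Let $\varphi\in[0,1]$ be a continuous function of $t|\mathbf x(0)|$, equal to $0$ up to $\delta^2/2$ and to $1$ from $\delta^2$ on. The function $\varphi\,(\mu-K\mathbf x(t))/\Sigma$, extended by zero, is continuous and takes equal values at points with equal moments. By the Stone–Weierstrass theorem, it is within any $\varepsilon'>0$ of a polynomial $\Phi$ in finitely many moments.

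Let $\Pi_k$ be the polynomial $\Sigma\Phi$ evaluated at the sums $m_{i,k}=h\sum_{\tau=0}^M(\tau h)^ix_{k-\tau}$. For $kh\le T+1$ we have $|m_i|\le C_i\rho_k$ and $|m_{i,k}-m_i|\le C_ih\rho_k$. Hence

$$|\Pi_k-\varphi\,(\mu_k-Kx_k)|\le(C\varepsilon'+C'h)\rho_k,$$

with $C$ independent of $\varepsilon'$. Choose $\varepsilon'$, and then $h$, so that this is at most $\varepsilon\rho_k/2$.

Each coordinate of $m_{i,k}$ is a feature multiplied by a constant independent of $h$. So $\Pi$ has the form (3) with $H,D,W$ independent of $h$. Apply Theorem 1 with $\varepsilon/2$, and replace $\lambda_k$ by $\lambda_k\varphi$. □

**Corollary 1.** Let $\mu(x)=Kx+\sum_{j=1}^Hc_j\phi_j(w_j^\top x)$, where the $\phi_j$ are $1$-Lipschitz and $|\phi_j(0)|$, $|w_j|$ and $\sum_j|c_j|$ are at most $W$. For fixed $r,\Lambda,T,\delta,|K|$, there are a period $h$ and a second-order actor with $|u_k-\mu(x_k)|\le\varepsilon$ in the situation of Definition 2(ii). Both $1/h$ and the number of kernels are polynomially bounded in $n,m,H,W,1/\varepsilon$.

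*Proof.* Extend $\phi_j$ from $[-Wr,Wr]$ to a periodic function by reflection. Jackson's theorem approximates it within $\varepsilon/(3W)$ by a trigonometric polynomial with polynomially bounded degree and coefficients.

For each resulting term $e^{\mathrm iw^\top x}$ and $D\ge r^2|w|^2$, the function $\xi=(1+\mathrm iw^\top x_k/D)/(1+1/D)$ is a feature, and

$$\big|(1+1/D)^D\xi^D-e^{\mathrm iw^\top x_k}\big|\le r^2|w|^2/D.$$

Since $(1+1/D)^D\le3$, we obtain a policy (3) with polynomially bounded parameters and error at most $2\varepsilon/3$. Apply Theorem 1 with accuracy $\varepsilon/(3r+3\Lambda)$ and $h=h_0$. The actor has at most $m(n(M+1)+1)^2$ kernels. □

**Remark 3.** No fixed basis of functions of the current state can match this bound, by Barron's argument [2]. The $2^n-1$ functions $\cos(w^\top x)$ with $0\ne w\in\pi\sqrt n\{0,1\}^n$ are covered by Corollary 1 with $W=\pi n$. They are orthogonal, with mean square $1/2$, on the cube inscribed in the unit ball. By Bessel's inequality, a linear space that approximates each of them uniformly within $1/2$ has dimension at least $(2^n-1)/2$.

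## V. Optimality Analysis

Now let the actor drive $\dot x=f(x,u)$ through a zero-order hold. Its cost is

$$V(x_0)=\int_0^\infty U(x,u)\,dt,\qquad U(x,u)=Q(x)+|u|_R^2,$$

where $|u|_R^2=u^\top Ru$. Let $V^*(x_0)$ be the infimum of this cost over all bounded measurable controls for which $x(t)\to0$. An actor is *admissible on $X$* if $|x(t)|+|u(t)|\le Ce^{-ct}|x_0|$ for all $x_0\in X$, with constants $C,c>0$.

**Assumption 2.** The functions $f$ and $Q$ are $C^2$, $f(0,0)=0$, and the linearization at the origin is stabilizable. The function $Q$ and the matrices $Q''(0)$ and $R$ are positive definite. For $x$ near $0$, $|f(x,u)|\le C(1+|u|^2)$.

**Assumption 3.** There is a unit vector $b$ with $\partial_uf(x,u)b\ne0$ for all $(x,u)$.

For $f=f_0(x)+g(x)u$, Assumption 3 holds as soon as one column of $g$ never vanishes.

**Definition 3.** (Regular Set) A compact set $X\subset\{V^*<\infty\}$ is *regular* if for every $\varepsilon>0$ there are $T\ge1$ and a continuous $w:[0,T]\times X\to\mathbb R^m$ such that $w(\cdot,x_0)$ steers $x_0$ to $|x(T)|\le\varepsilon$ at cost at most $V^*(x_0)+\varepsilon$.

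By mollifying in time, it suffices that $w$ be bounded and depend continuously on $x_0$ in $L^2[0,T]$. If a locally Lipschitz optimal feedback is asymptotically stabilizing, every compact subset of its region of attraction is regular.

**Theorem 3.** Let Assumptions 2 and 3 hold, and let $X\subset\{V^*<\infty\}$ be compact.

(a) If $X$ is regular, then for every $\eta>1$ and all sufficiently small $h$, some second-order Volterra actor is admissible on $X$ and satisfies

$$V(x_0)\le\eta V^*(x_0)\qquad\text{for all }x_0\in X.\tag{17}$$

(b) Conversely, suppose that for every $\eta>1$ some admissible Volterra actor, of any order, memory and period, satisfies (17). Then $X$ is regular.

(c) In every case, $X$ has regular subsets whose complements in $X$ have arbitrarily small Lebesgue measure.

*Proof.* Let $P_0$ and $K$ be the Riccati matrix and optimal gain of the linear-quadratic approximation, and write $\|x\|^2=x^\top P_0x$. Fix $\theta\in(0,1/10]$.

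For $x$ near $0$ and all $u$, $f$ differs from its linearization by at most $C(|x|^2+|u|^2)$. Completing the square therefore gives a ball $\mathcal B=\{\|x\|\le3r_0\}$ on which

$$\big|2x^\top P_0f(x,u)+U(x,u)-|u-Kx|_R^2\big|\le\theta U(x,u)\quad\text{for all }u.\tag{18}$$

Along a trajectory that stays in $\mathcal B$ during $[s,t]$, it follows that

$$(1-\theta)\int_s^tU\le\|x(s)\|^2-\|x(t)\|^2+\int_s^t|u-Kx|_R^2\le(1+\theta)\int_s^tU.\tag{19}$$

Apply (19) to the final stay of a trajectory in $\mathcal B$, and also to $u=Kx$. This gives

$$V^*(x)\ge\frac{\min(\|x\|^2,9r_0^2)}{1+\theta}\ \text{ everywhere},\qquad V^*(x)\le\frac{\|x\|^2}{1-\theta}\ \text{ on }\mathcal B.\tag{20}$$

*Part (a): a reference loop.* Choose $w$ and $T$ with cost at most $V^*+\theta r_0^2$ and with trajectories $x^w$ satisfying $\|x^w(T)\|^2\le\theta r_0^2$. Let $\varphi(x_0)\in[0,1]$ be continuous, equal to $0$ for $\|x_0\|\le r_0$ and to $1$ for $\|x_0\|\ge2r_0$. Put $\tilde w=\varphi\,(w-Kx^w)$. The reference loop uses $u=Kx+\tilde w(t,x_0)$ until time $T$ and $u=Kx$ afterward.

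If $\|x_0\|\ge2r_0$, the reference trajectory equals $x^w$ on $[0,T]$. If $\|x_0\|\le2r_0$, then $x^w$ stays in $\mathcal B$: returning from the boundary would cost at least $8r_0^2$ by (19), whereas (20) allows less than $5r_0^2$. In this case (19) and (20) give $\int_0^T|\tilde w|_R^2\le11\theta r_0^2$. The reference trajectory then satisfies

$$(1-\theta)\int_0^tU+\|x(t)\|^2\le\|x_0\|^2+11\theta r_0^2,$$

so it also stays in $\mathcal B$. Using (20), we conclude that every reference trajectory with $\|x_0\|\ge r_0$ satisfies

$$\|x(T+1)\|^2\le6r_0^2,\qquad\int_0^{T+1}U+\frac{\|x(T+1)\|^2}{1-\theta}\le(1+20\theta)V^*(x_0).\tag{21}$$

*Part (a): the actor.* Choose $r$ so that $\mathcal B$ and the reference trajectories lie in $\{|x|\le r-1\}$. Cut $f$ off smoothly outside a neighborhood of

$$\{|x|\le r+1,\ |u|\le|K|r+\max|\tilde w|+1\}.$$

The sampled plant has the form (1) with $f_k=f^h$. The maps $f^h$ vanish at the origin, are bounded in $C^2$, and converge to $f$ in $C^1$. So Assumption 1 holds with $\Lambda$ independent of $h$.

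Extend $\tilde w$ continuously in $x_0$, and apply Theorem 2 to the policy $K\mathbf x(t)+\tilde w(\min(t,T),\mathbf x(0))$. The resulting actor satisfies

$$u_k=Kx_k+\lambda_k\tilde w+e_k,\qquad|e_k|\le\varepsilon\rho_k.$$

If $\varepsilon(r+\Lambda)\le1$, the cutoff is inactive as long as $|x_k|\le r$. For small $\delta$ and $h$, Assumption 3 and compactness give $\lambda_k=1$ for $kh\in[\delta,T]$ whenever $\|x_0\|\ge r_0$. By Gronwall's inequality, the trajectories and costs on $[0,T+2]$ converge to the reference ones, uniformly on $X$, as $\delta,\varepsilon,h\to0$ with $h\le h_0(\delta,\varepsilon)$.

*Part (a): the tail.* Let $k_0=0$ if $\|x_0\|\le r_0$, and $k_0=M$ otherwise. Then $\|x_{k_0}\|^2\le7r_0^2$, and $u_k=Kx_k+e_k$ for $k\ge k_0$. Below, $C,c>0$ do not depend on $\delta,\varepsilon,h$. By (18), for small $h$ and $x_k\in\mathcal B$,

$$\|x_{k+1}\|\le(1-ch)\|x_k\|+Ch|e_k|,\qquad|y_k|\le C(|x_k|+|e_k|).\tag{22}$$

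For small $\varepsilon$, the samples therefore stay in $\{\|x\|^2\le8r_0^2\}$, and the trajectory stays in $\mathcal B$.

Put $\bar\rho_j=\sup_{k\ge j}\rho_k\le r+\Lambda$. For $t\ge j\ge k_0$, (22) gives

$$|x_{t+1}|+|y_t|\le C\big(e^{-c(t-j)h}+\varepsilon\big)\bar\rho_j.$$

Hence, for small $\varepsilon$, $\bar\rho$ at least halves over each time interval of length $4Mh+C$. Also $\bar\rho_{k_0}\le C|x_0|$. This is immediate if $\|x_0\|>r_0$, and otherwise follows from $\bar\rho_0\le C|x_0|+C\varepsilon\bar\rho_0$. Thus $\rho_k\le Ce^{-c(k-k_0)h}|x_0|$, and the actor is admissible.

Between samples, $|u-Kx|\le C(\varepsilon+h)\rho_k$. By (19), the cost after time $k_0h$ is at most

$$\big(\|x_{k_0}\|^2+C(\varepsilon+h)^2|x_0|^2\big)/(1-\theta).$$

Together with (20) and (21), this gives $V\le(1+21\theta)V^*$ on $X$ when $\delta$, $\varepsilon$ and then $h$ are small. Since $\theta$ is arbitrary, (a) follows.

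*Part (b).* Follow a near-optimal control for $x_0$ until the state is small, and then use $Kx$. The same prescription has nearly the same cost from nearby initial states. So $V^*$ is upper semicontinuous, and hence bounded on $X$. The controls of an admissible actor are bounded and depend continuously on $x_0$. Taking $\eta$ near $1$ and $T$ large verifies Definition 3.

*Part (c).* By Lusin's theorem we may assume that $V^*$ is continuous on $X$. For each $j$, the prescription in (b) is then $1/j$-optimal on a neighborhood in $X$ of any given point. Take a finite subcover and shrink it to disjoint compact sets, losing measure at most $2^{-j}\varepsilon_1$. On their union $X_j$, the requirement of Definition 3 holds for $\varepsilon=1/j$ with a common large $T$. Then $\bigcap_jX_j$ is regular and omits measure at most $\varepsilon_1$. □

The next theorem shows that the order cannot be lowered.

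**Theorem 4.** Let Assumption 2 hold with $f=f_0(x)+g(x)u$. Suppose that $V^*$ is a $C^2$ solution of the Hamilton–Jacobi–Bellman (HJB) equation on $\mathbb R^n$, and put $\mu^*=-\frac12R^{-1}g^\top\nabla V^*$. Let $X$ contain a basis of $\mathbb R^n$. Suppose that a sequence of first-order actors, admissible on $X$ and with periods tending to zero, has costs converging pointwise to $V^*$ on $X$. Then $\mu^*$ agrees on $X$ with a linear map.

*Proof.* The HJB equation gives $V-V^*=\int_0^\infty|u-\mu^*(x)|_R^2\,dt$. Fix initial states $x^0,\dots,x^n\in X$. By Gronwall's inequality, on a short interval $[0,t_0]$ the held states and the controls converge in $L^1$ to the optimal ones.

Fix an input coordinate $\iota$. For each actor, form the square matrix of time functions whose $i$th column consists of the held state and the input $u(\iota)$, started from $x^i$. Since the actor is linear and time-invariant, the last row is a combination of the other rows over the commutative convolution ring of measures on $[0,\infty)$. The determinant, with products read as convolutions, therefore vanishes.

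Convolution is continuous on $L^1[0,t_0]$, so the determinant also vanishes for the optimal trajectories. Dividing it by $t^n/n!$ and letting $t\to0$ gives

$$\det\begin{pmatrix}x^0&\cdots&x^n\\ \mu^*(x^0)(\iota)&\cdots&\mu^*(x^n)(\iota)\end{pmatrix}=0.$$

With $x^1,\dots,x^n$ a fixed basis, this expresses $\mu^*(x^0)(\iota)$ as a linear function of $x^0$. □

## VI. Limits and Example Study

Under nondegenerate Brownian noise, however weak, no fixed order is universal.

**Theorem 5.** Let $dx=(f_0(x)+g(x)u)\,dt+s\,dB$, where $s>0$ and $B$ is an $n$-dimensional Brownian motion. Let $f_0$, $g$ and $\mu:\mathbb R^n\to\mathbb R^m$ be Lipschitz, with $g$ bounded. Suppose that, from one initial state, a sequence of order-$d$ actors with any memories and periods satisfies $J_j=\int_0^T|u^j-\mu(x)|^2dt\to0$ in probability. Then $\mu$ is a polynomial of degree at most $d$.

*Proof.* Regard $u^j(t)$ and $J_j$ as functionals of the path. Let $\mathbb P_j$ and $\mathbb P$ be the path laws under actor $j$ and under $\mu$. Stop when the running integral reaches $\varepsilon$, or at time $T$. By Girsanov's theorem the stopped laws have relative entropy at most $C\varepsilon$. Pinsker's inequality then gives

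$$\mathbb P(J_j\ge\varepsilon)\le\mathbb P_j(J_j\ge\varepsilon)+C\sqrt\varepsilon.$$

Since $\varepsilon$ is arbitrary, $J_j\to0$ in $\mathbb P$-probability. The same holds under the law of $x_0+sB$, which is equivalent to $\mathbb P$. Along a subsequence, there is thus a time $t>0$ at which $u^j(t)\to\mu(x(t))$ almost surely under that law.

Fix $v\in\mathbb R^n$. Each $u^j(t)$ is a polynomial of degree at most $d$ in the path, so its $(d+1)$st difference along the path $t'\mapsto t'v/t$ vanishes. By the Cameron–Martin theorem, these shifts preserve null sets. Hence the $(d+1)$st difference of $\mu$ with step $v$ vanishes almost everywhere, and by continuity everywhere. As $v$ is arbitrary, $\mu$ is a polynomial of degree at most $d$. □

For an example, take $\dot x=x^3+u$ and $U=x^2+u^2$. The optimal policy is

$$\mu^*(x)=-x^3-x\sqrt{1+x^4}.$$

By Theorem 3, second-order actors stabilize any interval $[-r,r]$ at nearly optimal cost when $h$ is small. By Theorem 4, first-order actors cannot approach that cost as $h\to0$, whatever their memory.

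Fast sampling is also essential. Fix $h$ and consider the Euler plant $x_{k+1}=x_k+h(x_k^3+u_k)$, which $u=-x^3-x$ stabilizes globally. Under any second-order actor, induction shows that $x_k$ is a polynomial in $x_0$ of degree $3^k$, with leading coefficient $h^{(3^k-1)/2}$.

Pólya's theorem [16] states that a real monic polynomial of degree $d$ has modulus at most $C$ on a set of length at most $4(C/2)^{1/d}$. Let $k\to\infty$ and then $C\to\infty$. It follows that the initial states with bounded trajectories have total length at most $4/\sqrt h$, whatever the memory.

## VII. Conclusion and Discussion

For smooth, noise-free, fast-sampled plants with an effective input direction and zero initial memory, the memory of a Volterra actor can replace every order above two. Under the assumptions of Section V, second-order actors approach the optimal cost whenever Volterra actors of any order do. This gives a proof, in that setting, for the choice of order made in [3], and Theorems 4 and 5 and the example mark its limits.

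The results concern representation. The constructed kernels are large and sensitive to measurement noise, the memory spans the whole transient, and the sampling period in the proof is very small. We have not shown that gradient training or policy iteration finds these kernels. That question, and the best cost attainable at a given period and noise level, remain open.
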